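# Comparison-based collaborative filtering, one object at a time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $n$ players ranks the same $m$ objects, and a ranking can be accessed only by *probes*, which ask its owner to compare two objects. Carmel and Patt-Shamir showed that few probes per player suffice to recover, up to $O(D)$ errors, the ranking of every player who is within distance $D$ of an $\alpha$-fraction of the players. We give a short, self-contained proof of this result. Our algorithm makes one pass over the objects. Each object is placed by a random sample of the players, and everybody is asked only if similar players disagree. The analysis uses no outside result except the Chernoff bound. It also improves the probe complexity: for $m=n$, the bound drops from $O(\frac{D^2}{\alpha}\log^2 n\log\frac{\log n}{\alpha})$ to $O(\frac1\alpha(D+\log n)^2)$.

*Keywords:* Recommender systems, Collaborative filtering, Pairwise comparisons, Randomized algorithms

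## 1. Introduction

A recommendation system learns about its users by asking them questions, and users tolerate only a few. Sorting $m$ objects takes about $m\log m$ comparisons, far more than one person will make. People with similar tastes could divide this work among themselves. The difficulty is that the system does not know who they are, and that even they do not agree on everything.

Carmel and Patt-Shamir [5] formalized this problem (see Section 2). Each of $n$ players has a hidden total order over $m$ objects. A probe reveals how one player orders one pair, and its result is public. A player is $(\alpha,D)$-*popular* if at least $\alpha n$ players disagree with him on at most $D$ pairs each. The main result of [5], Theorem 4.5 there, is that for $D\ge1$ the orders of all $(\alpha,D)$-popular players can be recovered with $O(D)$ errors, with high probability. After substituting the cost of its subroutine [5, Theorem 3.3], the number of probes per player is

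$$O\Big(D^2\log m\cdot Y\big(\log Y+\log\log\tfrac{m}{cD}\big)\Big),\qquad Y=\frac{4\log n}{\alpha}\Big\lceil\frac{m}{cDn}\Big\rceil, \tag{1}$$

where $c>8$ is a constant.

**Our contribution.** We prove this result with a different and simpler algorithm, called $\mathcal{SC}$ for "sample or census". With probability at least $1-\frac1{mn}$, it gives every $(\alpha,D)$-popular player a total order with at most $32D$ errors, and every player makes

$$O\Big(\frac{D+\log m}{\alpha}\Big(D+\Big\lceil\frac mn\Big\rceil\log(mn)\Big)\Big) \tag{2}$$

probes (Theorem 4.5). Bound (2) implies bound (1) for all values of the parameters (Corollary 4.6).

**Related work.** Interactive recommendation goes back to Drineas et al. [9]. For binary grades, Awerbuch et al. [3] treat players with identical tastes, while Alon et al. [2] and Nisgav and Patt-Shamir [12] treat players with similar tastes.

For total orders, the only earlier proof we know is that of [5], which has three layers. The first is an algorithm for $D=0$, which recursively halves the players and the objects and relies on Valiant's parallel merging [13]. The second runs that algorithm on every part of $\Theta(D\log m)$ random partitions of the objects, and takes a majority vote for each pair. The third removes cycles by the feedback arc set approximation of Ailon et al. [1]. Our proof needs no algorithm for $D=0$, and no recursion, merging, random partitions or repeated runs. Cycles are removed by sorting by scores.

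Several of our ingredients are borrowed. The scheme of sampling a column, and reading all of it only when a test fails, is used by Krishnamurthy and Singh [10] for low-rank matrix completion. Braverman and Mossel [4] sort by inserting into a nearly sorted list, using a binary search followed by local comparisons. Lemma 3.1 is a variant of known estimates on ordering by scores [7,8]. Discarding a candidate after too many disagreements appears in [2]. Bounding a player's errors by the pairs on which similar players outvote him is as in [5]. We prove everything we need from these works.

**Our techniques.** The proof rests on two observations. First, a player who knows his order on the earlier objects up to $O(D)$ errors can find *exactly* how a new object compares with all of them, using $O(D+\log m)$ probes. Hence his old errors do not affect what he tells others, and errors do not compound. Second, a *census*, in which everybody places the new object, is needed only $O(D/\alpha)$ times. Each census separates many players who looked alike, and a count of connected components limits how often this can happen.

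**Organization.** Section 2 gives the definitions. Section 3 shows how one player places one object. Section 4 describes and analyzes Algorithm $\mathcal{SC}$, and Section 5 concludes.

## 2. Preliminaries

### 2.1. Problem definition

**Instances.** We use the total order model of [5]. The set $P$ of players has size $n\ge2$, and the objects are $1,\dots,m$, where $m\ge2$. The *taste* of player $j$ is a total order $\prec_j$ on the objects. If $x\prec_j y$, we say that $x$ is *below* $y$ for $j$. Ties are treated at the end of Section 4.

**Distances and popularity.** The *distance* between two players is the number of unordered object pairs that they order differently. The input includes a real $0<\alpha\le1$ and an integer $D\ge1$. A player is $(\alpha,D)$-*popular* if at least $\alpha n$ players are within distance $D$ of him. A *cluster* is a set of at least $\alpha n$ players whose pairwise distances are at most $2D$. By the triangle inequality, every $(\alpha,D)$-popular player belongs to a cluster.

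**Algorithms.** A *probe* by player $j$ reveals how $\prec_j$ orders a chosen pair. Results are posted on a billboard that everybody can read, and may influence the choice of later probes. The *probe complexity* is the largest number of probes made by any one player, popular or not.

We write $\log$ for $\log_2$. We use the Chernoff bound in the following form [11, Chapter 4]: for a binomial random variable $Z$ and $\mu>0$,

$$\Pr[Z\le\mu/2]\le e^{-\mu/8}\ \text{ if } \mathbb E Z\ge\mu,\qquad \Pr[Z\ge2\mu]\le e^{-\mu/3}\ \text{ if } \mathbb E Z\le\mu. \tag{3}$$

### 2.2. Rows and tables

A *row* for object $t$ is a subset of $\{1,\dots,t-1\}$, read as a guess of which earlier objects are below $t$. The *true row* of player $j$ is $\{x<t: x\prec_j t\}$.

A *table* over $1,\dots,t$ consists of one row for each of these objects. Thus each pair is ordered by exactly one row of the table, and cycles are allowed. The *score* of an object is the number of objects that the table puts below it. For a table $T$, we let $\mathrm{list}(T)$ be the objects in nondecreasing order of score, with ties broken by index. An *error* of a player's table or list is a pair that it orders differently from his taste.

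## 3. Placing one object: procedure Insert

In this section we fix a player and write $\prec$ for his taste. He holds a table $T$ over $1,\dots,t-1$, and wants to find his true row for $t$.

### 3.1. Description

The player runs a binary search on $\mathrm{list}(T)$ as if it had no errors. He then probes the next $w=32D$ entries on each side of the place where the search stopped (see Algorithm 3.1).

**Algorithm 3.1** Insert$(T,t)$: compute a row for object $t$.

```
1: Let (y_1, ..., y_{t-1}) = list(T).  Set l = 0 and h = t.
2: while h - l > 1 do
3:     Let k = ⌊(l + h)/2⌋ and probe the pair (y_k, t).
4:     if y_k ≺ t then l = k else h = k
5: end while
6: Probe (y_i, t) for every entry y_i with l - w ≤ i ≤ h + w.
7: return the entries y_i with i < l - w, together with
          the entries found to be below t in line 6.
```

### 3.2. Analysis

We first show that a table with few errors gives a list with few errors.

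**Lemma 3.1.** *If $T$ has at most $E$ errors, then $\mathrm{list}(T)$ has at most $8E$ errors.*

**Proof.** Let $s(x)$ be the score of $x$, let $\rho(x)$ be the number of objects of the table that are truly below $x$, and let $\delta(x)=|s(x)-\rho(x)|$. Each error of $T$ changes two scores by one, so $\sum_x\delta(x)\le2E$.

Suppose that $x\prec y$, but $y$ is listed before $x$. Then $s(y)\le s(x)$, and hence $0<\rho(y)-\rho(x)\le\delta(x)+\delta(y)$. Charge this pair to a member $z$ with the larger value of $\delta$. The other member has its $\rho$-value within $2\delta(z)$ of $\rho(z)$. Since the $\rho$-values are distinct integers, $z$ is charged at most $4\delta(z)$ times. Summing over $z$ proves the lemma. □

**Lemma 3.2.** *Insert always makes $O(D+\log m)$ probes. If $T$ has at most $4D$ errors, then Insert returns the true row.*

**Proof.** The number of probes is at most $\lceil\log m\rceil+2w+2$.

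Suppose that $T$ has at most $4D$ errors. By Lemma 3.1, the list has at most $w$ errors. If $y_i$ and $y_k$ form an error, where $i<k$, then every entry between them forms an error with one of the two, so the list has at least $k-i$ errors. Therefore $y_i\prec y_k$ whenever $k-i>w$.

When the search stops, we have $y_l\prec t$ unless $l=0$, and $t\prec y_h$ unless $h=t$. So every entry with $i<l-w$ satisfies $y_i\prec y_l\prec t$, and every entry with $i>h+w$ satisfies $t\prec y_h\prec y_i$. All other entries are probed in line 6. □

## 4. Approximate total order: algorithm $\mathcal{SC}$

We now prove the main result. Let

$$\tau=18\ln(mn)\qquad\text{and}\qquad p=\frac{4\tau}{\alpha n}.$$

If $p>1$, each player sorts the objects alone. This takes $O(m\log m)=O(mp\log m)$ probes, which is within (2). From now on we assume that $p\le1$.

### 4.1. Description

The algorithm has one *phase* per object, in which every player adds one row to his table (see Algorithm 4.1). Some phases are *censuses*, in which all players post a row. Let $d(j,u)$ be the number of censuses so far in which players $j$ and $u$ posted different rows. Note that $d$ satisfies the triangle inequality. The *friends* of $j$ in a phase are the members of

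$$F_j=\{u\in P: d(j,u)\le2D\},$$

where $d$ is evaluated at the start of the phase.

A phase begins with a random sample of the players posting rows for the new object. A row $a$ is *safe* for $j$ if fewer than $\tau$ of his sampled friends posted a row other than $a$. If everybody has a safe row, nothing more is asked. Otherwise a census is held.

**Algorithm 4.1** $\mathcal{SC}$: sample or census.

```
 1: Every player j starts with an empty table T_j.
 2: for t = 1, ..., m do
 3:     Sample each player independently with probability p.
 4:     Every sampled player j posts Insert(T_j, t).
 5:     if every player has a safe row then
 6:         Every player j appends to T_j a row that is safe for him.
 7:     else                                                  ▷ census
 8:         Every unsampled player j posts Insert(T_j, t).
 9:         Every player j appends to T_j the row that he posted.
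10:     end if
11: end for
12: Every player j outputs list(T_j).
```

The test in line 5 uses only the billboard. For each player it suffices to try a most frequent row among his sampled friends, or any row if he has no sampled friends. In particular, the algorithm runs in polynomial time.

### 4.2. Analysis

In phase $t$, let $a_u$ denote the row that Insert$(T_u,t)$ would return for player $u$, whether or not he runs it. For a player $j$ and a row $a$, define

$$X(j,a)=\{u\in F_j: a_u\ne a\}.$$

Thus $a$ is safe for $j$ exactly when fewer than $\tau$ members of $X(j,a)$ are sampled. Our first lemma says that the samples are representative.

**Lemma 4.1.** *With probability at least $1-\frac1{mn}$, the following hold for all phases, players $j$ and rows $a$.*

1. *If $a$ is safe for $j$, then $|X(j,a)|<\alpha n/2$.*
2. *If $a$ is not safe for $j$, then $|X(j,a)|>\alpha n/8$.*
3. *Player $j$ is sampled at most $2mp+\tau$ times in total.*

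**Proof.** Condition on the execution before a given phase. This fixes all the sets $X(j,a)$. There are at most $n(n+1)$ distinct ones, because $X(j,a)=F_j$ unless $a$ is one of the rows $a_u$.

By (3) with $\mu=2\tau$, a set of size at least $\alpha n/2$ has fewer than $\tau$ sampled members with probability at most $e^{-\tau/4}$. By (3) with $\mu=\tau/2$, a set of size at most $\alpha n/8$ has at least $\tau$ sampled members with probability at most $e^{-\tau/6}$.

Over the whole execution, (3) with $\mu=mp+\tau/2$ shows that a given player violates part 3 with probability at most $e^{-\tau/6}$. In total we have at most $mn(n+1)+n\le(mn)^2$ bad events, each of probability at most $e^{-\tau/6}=(mn)^{-3}$. □

Call an execution *good* if it satisfies the conclusions of Lemma 4.1. Next we show that errors do not compound.

**Lemma 4.2.** *In a good execution, the table of every member of a cluster has at most $4D$ errors at all times.*

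**Proof.** Fix a cluster $C$. For $j\in C$, let $B_j$ be the set of pairs on which $j$ disagrees with more than half of $C$. The distances from $j$ to the members of $C$ sum to at most $2D|C|$, so $|B_j|\le4D$. We show by induction on the phases that every $j\in C$ posts only true rows, and that all errors of $T_j$ lie in $B_j$.

Suppose this holds before phase $t$. By Lemma 3.2, $a_u$ is the true row of $u$ for every $u\in C$. So members of $C$ again post only true rows, and a census adds no errors to their tables.

Suppose instead that $j\in C$ appends a safe row $a$. Different rows of a table concern disjoint sets of pairs, so two members of $C$ have different true rows for at most $2D$ objects. As they have posted only true rows, $C\subseteq F_j$. By part 1 of Lemma 4.1, fewer than $\alpha n/2\le|C|/2$ members $u$ of $C$ have $a_u\ne a$. Hence $a$ is the true row of more than half of $C$, and every error that it adds to $T_j$ lies in $B_j$. □

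It remains to count the censuses. Say that a census *splits* a set $H\subseteq P$ if some two members of $H$, whose $d$-value before the census is at most $4D$, post different rows in it.

**Lemma 4.3.** *Any set $H\subseteq P$ is split by at most $(4D+1)|H|$ censuses.*

**Proof.** For $r=0,\dots,4D$, let $G_r$ be the graph on $H$ that joins $u$ and $v$ when $d(u,v)\le r$. Over time these $4D+1$ graphs only lose edges, and each has at most $|H|$ connected components. So it suffices to show that a census that splits $H$ increases the number of components in one of them.

Among the pairs in $H$ that post different rows in this census, choose $u,v$ with the least value $r=d(u,v)$ before it. Then $r\le4D$, and before the census $u$ and $v$ are adjacent in $G_r$. After it, every pair in $H$ that posted different rows has $d>r$. Hence all players in one component of $G_r$ posted the same row, so $u$ and $v$ now lie in different components. □

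We apply this bound to a small random set $H$, in the manner of Clarkson and Shor [6].

**Lemma 4.4.** *A good execution has at most $8(4D+1)\lceil8/\alpha\rceil$ censuses.*

**Proof.** Fix a good execution with $N$ censuses, and let $k=\lceil8/\alpha\rceil$. Form $H$ by drawing $2k$ players uniformly and independently. Any $k$ of the draws miss a given set of more than $\alpha n/8$ players with probability at most $(1-\alpha/8)^k<1/2$.

Consider one census. Some player $j$ had no safe row in that phase. By part 2 of Lemma 4.1, every set $X(j,a)$, and hence also $F_j$, has more than $\alpha n/8$ members. So with probability at least $1/2$, the first $k$ draws include a friend of $j$. Let $u$ be the first such friend. Given these draws, with probability at least $1/2$ the last $k$ draws include some $v\in X(j,a_u)$. In that case $a_u\ne a_v$ and $d(u,v)\le d(u,j)+d(j,v)\le4D$, so the census splits $H$.

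The expected number of censuses that split $H$ is therefore at least $N/4$. By Lemma 4.3, it is at most $2k(4D+1)$. □

Together, the lemmas give the main result.

**Theorem 4.5.** *With probability at least $1-\frac1{mn}$, Algorithm $\mathcal{SC}$ outputs for every $(\alpha,D)$-popular player a total order with at most $32D$ errors, and its probe complexity is*

$$O\Big(\frac{D+\log m}{\alpha}\Big(D+\Big\lceil\frac mn\Big\rceil\log(mn)\Big)\Big).$$

**Proof.** By Lemma 4.1, it suffices to consider a good execution. A popular player belongs to a cluster, so his final table has at most $4D$ errors by Lemma 4.2. By Lemma 3.1, his output has at most $32D$ errors.

A player probes only when he runs Insert, and he does so only when he is sampled or a census is held. By part 3 of Lemma 4.1 and by Lemma 4.4, the number of such phases is at most

$$2mp+\tau+8(4D+1)\lceil8/\alpha\rceil=O\Big(\frac1\alpha\Big(D+\Big\lceil\frac mn\Big\rceil\log(mn)\Big)\Big).$$

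Each costs $O(D+\log m)$ probes, by Lemma 3.2. □

**Corollary 4.6.** *With $Y$ as in (1), the probe complexity in Theorem 4.5 is $O(D^2\log m\cdot Y\log Y)$. In particular, it satisfies the bound (1) of [5].*

**Proof.** We have $\log(mn)\le2\log m\log n$. Since $m\le cDnY$, we also have $\log(mn)=O(D\log n\log Y)$. Multiplying the first estimate by $D$ and the second by $\log m$ gives

$$(D+\log m)\log(mn)=O(D\log m\log n\log Y).$$

The expression in (2) is at most the left-hand side times $\frac1\alpha(D+\lceil m/n\rceil)$, and this last factor is $O\big(\frac D\alpha\lceil\frac m{cDn}\rceil\big)=O(DY/\log n)$. □

**Remark (ties).** If tastes may contain ties, run the algorithm twice, breaking ties first by increasing and then by decreasing object index. Neither rule increases the distance between two players. Report a tie for each pair on which the two outputs differ, and their common answer for every other pair. A pair that is correct in both runs is reported correctly. So the bounds on errors, probes and failure probability at most double.

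## 5. Conclusions and open problems

We obtained the guarantees of the main theorem of [5], with a better probe bound, from one pass over the objects. Sampling keeps most phases cheap, exact insertion keeps errors from compounding, and a count of components bounds the number of censuses.

Like that theorem, ours bounds the number of probes and not the number of parallel rounds. Algorithm $\mathcal{SC}$ is more sequential than the algorithm of [5]: it takes $O(m(D+\log m))$ rounds, and a player is idle whenever he is not running Insert. Also, we have not reproved the sharper bound stated in [5] for the separate case $D=0$, which our argument does not need.

Finally, for $m=n$ our bound is still quadratic in $D$. For binary grades, $O(D)$ errors can be achieved with a number of probes that does not depend on $D$ [12]. It would be interesting to find an equally simple algorithm with this property for total orders.

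## References

[1] N. Ailon, M. Charikar, A. Newman, Aggregating inconsistent information: ranking and clustering, J. ACM 55 (5) (2008) 23.

[2] N. Alon, B. Awerbuch, Y. Azar, B. Patt-Shamir, Tell me who I am: an interactive recommendation system, Theory Comput. Syst. 45 (2) (2009) 261–279.

[3] B. Awerbuch, Y. Azar, Z. Lotker, B. Patt-Shamir, M.R. Tuttle, Collaborate with strangers to find own preferences, Theory Comput. Syst. 42 (1) (2008) 27–41.

[4] M. Braverman, E. Mossel, Noisy sorting without resampling, in: Proc. 19th SODA, 2008, pp. 268–276, arXiv:0707.1051.

[5] Y. Carmel, B. Patt-Shamir, Comparison-based interactive collaborative filtering, Theoret. Comput. Sci. 628 (2016) 40–49.

[6] K.L. Clarkson, P.W. Shor, Applications of random sampling in computational geometry, II, Discrete Comput. Geom. 4 (1989) 387–421.

[7] D. Coppersmith, L. Fleischer, A. Rudra, Ordering by weighted number of wins gives a good ranking for weighted tournaments, ACM Trans. Algorithms 6 (3) (2010) 55.

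[8] P. Diaconis, R.L. Graham, Spearman's footrule as a measure of disarray, J. Roy. Statist. Soc. Ser. B 39 (2) (1977) 262–268.

[9] P. Drineas, I. Kerenidis, P. Raghavan, Competitive recommendation systems, in: Proc. 34th STOC, 2002, pp. 82–90.

[10] A. Krishnamurthy, A. Singh, Low-rank matrix and tensor completion via adaptive sampling, in: Proc. NIPS, 2013, arXiv:1304.4672.

[11] M. Mitzenmacher, E. Upfal, Probability and Computing, Cambridge University Press, 2005.

[12] A. Nisgav, B. Patt-Shamir, Improved collaborative filtering, in: Proc. ISAAC, 2011, pp. 425–434.

[13] L.G. Valiant, Parallelism in comparison problems, SIAM J. Comput. 4 (3) (1975) 348–355.
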